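\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{\bf The Asymptotic Normalized Complexities of a Binary Multisequence in All Characteristics and Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary multisequence $a\in(\{0,1\}^M)^\infty$ has a linear complexity over every field $\F_p$, a $p$--adic complexity for every prime $p$, and a rational complexity in every base $b\ge2$. Whenever $1$ and the $M$ associated series are linearly independent, the lower and upper limits $I,S$ of such a normalized complexity satisfy
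\[\frac{M}{M+1}\le S\le1\quad\text{and}\quad M(1-S)\le I\le1-\frac SM,\]
the bounds of Vielhaber and Canales Chac\'on for one finite field. We prove that no further relation holds: any choice of one such pair for each of these infinitely many complexities is attained simultaneously by $2^{\aleph_0}$ normal binary multisequences. For independent series, the linear complexity over $\Q$ is tied to those over the $\F_p$ by exactly one more condition, namely that its interval $[I,S]$ lies in all of theirs.

The construction also shows that the full joint spectrum of Laurent's exponents $\omega_0,\dots,\omega_{M-1}$ is attained on the $M$--th power of the middle third Cantor set.

{\bf Keywords:} Linear complexity, $2$--adic complexity, multisequence, successive minima, Cantor set.
\end{abstract}

\section{Introduction}

Consider $M$ power series
\[G_m=\sum_{t=0}^\infty a_{m,t}z^t,\quad 1\le m\le M,\quad\text{with } a=(a_{m,t})\in(\{0,1\}^M)^\infty .\]
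The symbols $0$ and $1$ can be read in many rings. We call each of the following readings a {\it place} $v$, and attach a complexity $L_v(n)$ to it.

\begin{itemize}
\item $v=F$, a prime field $\F_p$ or $\Q$. Here $L_v(n)$ is the least value of $\max(\deg q,\deg r_1,\dots,\deg r_M)$ for $q,r_m\in F[z]$ with $q(0)\ne0$ and $qG_m\equiv r_m \bmod z^n$ for all $m$.
\item $v=\Z_p$, $p$ prime. Here $L_v(n)$ is the least value of $\log_p\max(|q|,|r_1|,\dots,|r_M|)$ for $q,r_m\in\Z$ with $p\nmid q$ and $qG_m(p)\equiv r_m\bmod p^n$ for all $m$.
\item $v=\R_b$, $b\ge2$ an integer. Here $L_v(n)$ is the least value of $\log_bq$ for $q,r_m\in\Z$ with $q\ge1$ and $|G_m(1/b)-r_m/q|\le b^{-n}$ for all $m$.
\end{itemize}

Up to bounded changes in $n$ and in the value, these are the joint linear complexity, the joint $p$--adic complexity, and the joint version of the rational complexity of \cite{Win}. We study
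\[I_v:=\liminf_{n\to\infty}\frac{L_v(n)}n\quad\text{and}\quad S_v:=\limsup_{n\to\infty}\frac{L_v(n)}n .\]
We call $a$ {\it independent at $v$} if $1,G_1,\dots,G_M$, read at $v$, are linearly independent over $F[z]$ in the first case and over $\Z$ in the other two. We call $a$ {\it normal} if every word of length $r$ over $\{0,1\}^M$ has frequency $2^{-Mr}$ in it.

Vielhaber and Canales Chac\'on \cite{VC} proved that for independent series over one finite field the possible pairs $(I,S)$ are those with
\begin{equation}\label{triangle}
\frac{M}{M+1}\le S\le1\quad\text{and}\quad M(1-S)\le I\le1-\frac SM .
\end{equation}
Their construction prescribes which symbols are predicted correctly by the current approximation. Such a symbol is forced. It need not be $0$ or $1$, and it leaves no freedom for a second place. We show that the existence theorem nevertheless holds with the symbols $0,1$ alone, and at all places together.

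In Section 2, we attach a lattice to each place and time and prove two lemmas on its successive minima. In Section 3, we derive the necessary conditions for independent series: (\ref{triangle}) at every place, and $[I_\Q,S_\Q]\subset[I_{\F_p},S_{\F_p}]$.

Section 4 constructs a finite binary word that follows prescribed profiles at finitely many places. Section 5 joins such words to prove the main result, Theorem~\ref{main}: {\it any} family of pairs $(I_v,S_v)$, $v\ne\Q$, satisfying (\ref{triangle}) belongs to a normal binary multisequence. For the prime fields, $\Q$ included, the conditions of Section 3 turn out to be sufficient. Section 6 applies the construction to real vectors with missing digits.

For $M=1$ and nonperiodic sequences, the relation $I+S=1$ is due to Dai, Jiang, Imamura, and Gong \cite{DJIG} at $\F_2$ and to Klapper \cite{Kla} at $\Z_2$. Examples in which one of the complexities is small and another is large are known, see \cite{CCOW,VCJ}. Xiong, Qu, and Li \cite{XQL} compare the linear complexities of a periodic binary sequence over different fields. Winterhof \cite{Win} surveys the places $\F_2,\Z_2,\R_2$ and lists sequences that are understood at one of them but not at the other two. To our knowledge, the joint range of the limits had not been determined even for $M=1$ and the two places $\F_2,\Z_2$. The result of Section 6 extends Bugeaud's theorem \cite{Bug} on the Cantor set from $M=1$ to all $M$, and it strengthens Roy's theorem \cite{Roy} on the spectrum in $\R^M$.

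\section{Diophantine Approximation at a Place}

We use the parametric geometry of numbers of Schmidt and Summerer \cite{SS}, which Roy and Waldschmidt \cite{RW} carried over to power series. Put $N:=M+1$. Each place has a ring $R$, a field $K\supset R$, an element $\pi\in R$, a value $\zeta\in K$ for $z$, a height $\hgt$ on $K$, and a polynomial $f_v\in\Z[z]$:
\[
\begin{array}{c|cccccc}
v&R&K&\pi&\zeta&\hgt&f_v\\\hline
\Q&\Q[z]&\Q(z)&z&z&\deg&0\\
\F_p&\F_p[z]&\F_p(z)&z&z&\deg&p\\
\Z_p&\Z&\R&p&p&\log_p|\cdot|&z-p\\
\R_b&\Z&\R&b&1/b&\log_b|\cdot|&bz-1
\end{array}
\]
We call the places $\R_b$ {\it real}. The height of a vector is the largest height of an entry. At the place $v$ we have
\begin{equation}\label{separate}
f_v(\zeta)=0\quad\text{and}\quad f_w(\zeta)\ne0\ \text{ for all } w\notin\{v,\Q\}.
\end{equation}
Implied constants depend only on $M$, unless subscripts say otherwise.

\begin{definition}{\it Lattice and Minima}\\
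Let $G=\sum_t a_tz^t\in\Z[[z]]^M$ have bounded coefficients, and let $n\ge0$. Put $g:=\pi^nG(1/\pi)$ at a real place and $g:=\sum_{t<n}a_t\pi^t$ otherwise. Define
\[\Lambda(G,n):=\{(\theta,u)\in K\times R^M:\ \theta\equiv u\cdot g \bmod \pi^nR\}.\]
For $1\le j\le N$, let $P_j(G,n)$ be the least $H$ such that $\Lambda(G,n)$ contains $j$ linearly independent vectors of height at most $H$. We write $P=(P_1,\dots,P_N)$, or $P^v$ to show the place. The definition for prime fields is also used for series over an arbitrary field.
\end{definition}

Nonzero lattice vectors have height at least $0$, and those with $u=0$ have height at least $n$. The lattice has determinant $\pi^n$. By Minkowski's second theorem \cite{Cas}, and by Mahler's analogue for polynomial rings \cite{Mah}, \cite[Thm.~2.1]{RW},
\begin{equation}\label{sum}
n-O(1)\le P_1(G,n)+\dots+P_N(G,n)\le n,
\end{equation}
and the lattice has a basis with heights $P_j+O(1)$. For polynomial rings both error terms are zero. Moreover,
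\begin{equation}\label{lip}
P_j(G,n)\le P_j(G,n+1)\le P_j(G,n)+1 .
\end{equation}
Indeed, at a real place the step from $n$ to $n+1$ multiplies $\theta$ by $\pi$, and at the other places $\pi\Lambda(G,n)\subset\Lambda(G,n+1)\subset\Lambda(G,n)$.

The first lemma says that rational functions of small degree hardly affect the minima. Write $\|\cdot\|$ for the sum of the absolute values of the coefficients.

\begin{lemma}\label{perturb}
Let $H\ge1$, and let $G,G'\in\Z[[z]]^M$ have coefficients of absolute value at most $2^H$. Suppose that
\[DG'\equiv D'G+C\bmod z^n,\]
where $D,D'\in\Z[z]$ do not vanish at $\zeta$, $C\in\Z[z]^M$, and each of $D,D',C_m$ has degree at most $H$ and $\|\cdot\|\le2^H$. Then $P(G',n)=P(G,n)+O(H)$.
\end{lemma}

\begin{proof}
Let $g,g'$ belong to $G,G'$. We claim that
\[\alpha g'\equiv\beta g+\gamma\bmod\pi^nR^M\]
for some nonzero $\alpha,\beta\in R$ and some $\gamma\in K^M$, all of height at most $O(H)$. At a nonreal place take $D(\pi),D'(\pi),C(\pi)$. At a real place write $DG'=D'G+C+z^nW$, where the coefficients of $W$ are bounded by $3\cdot4^H$. Put $z=1/\pi$ and multiply by $\pi^{n+H}$. This gives the claim with $\alpha=\pi^HD(1/\pi)$, $\beta=\pi^HD'(1/\pi)$, $\gamma=\pi^HW(1/\pi)$.

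The invertible linear map $(\theta,u)\mapsto(\beta\theta+u\cdot\gamma,\alpha u)$ sends $\Lambda(G,n)$ into $\Lambda(G',n)$ and raises heights by at most $O(H)$. The congruence is symmetric in $g$ and $g'$, so the opposite bound holds too.
\end{proof}

The second lemma says that adding a slightly shifted copy of $A$ to an {\it arbitrary} series usually makes $P_1$ about as large as for $A$ itself. The proof imitates the linear independence of eigenvectors with distinct eigenvalues.

\begin{lemma}\label{shift}
There is a constant $c=c(M)$ with the following property. Let $U,A\in\Z[[z]]^M$ have bounded coefficients, and let $n\ge0$, $E\ge1$, $k\ge2M$ be integers. Then
\[P_1(U+z^eA,n)\ge P_1(A,n)-c\,(kE+n/k)\]
for all but at most $k-1$ of the integers $0\le e\le E$.
\end{lemma}

\begin{proof}
Let $g,g'$ belong to $U,A$, and put $\lambda:=P_1(A,n)\le n$. Suppose that the inequality fails for distinct $e_1,\dots,e_k$. Then there are nonzero vectors $(\theta_i,u_i)$ of height below $\lambda-c(kE+n/k)$ with
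\[\theta_i\equiv u_i\cdot g+\zeta^{e_i}u_i\cdot g'\bmod\pi^nR .\]
Their height is below $n$, so $u_i\ne0$. By Siegel's lemma (for polynomial rings, by counting unknowns), there are $c_i\in R$, not all zero and of height at most $O(n/k+1)$, with $\sum_ic_iu_i=0$.

Let $\rho:=\pi^E$ at a real place and $\rho:=1$ otherwise. The $y_i:=\rho\zeta^{e_i}$ are distinct elements of $R$ of height at most $E$. Put $w_r:=\sum_ic_iy_i^ru_i$, so that $w_0=0$. Assume $w_r=0$ for some $r<k-1$. Then
\[\theta:=\rho\sum_ic_iy_i^r\theta_i\equiv\rho\,w_r\cdot g+w_{r+1}\cdot g'=w_{r+1}\cdot g'\bmod\pi^nR,\]
so $(\theta,w_{r+1})\in\Lambda(A,n)$. The height of this vector is at most
\[\lambda-c(kE+n/k)+O(n/k+1)+kE+\log_2k,\]
which is below $\lambda$ for a suitable $c$. Hence $w_{r+1}=0$.

Thus $w_0=\dots=w_{k-1}=0$. The Vandermonde matrix of the $y_i$ is nonsingular, so $c_iu_i=0$ for all $i$, a contradiction.
\end{proof}

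\section{Normalized Complexities I:\\ Necessary Conditions on the Limits}

\begin{proposition}\label{dictionary}
If $a$ is independent at $v$, then
\[I_v=1-\limsup_{n\to\infty}\frac{P_N(G,n)}n\quad\text{and}\quad S_v=1-\liminf_{n\to\infty}\frac{P_1(G,n)}n .\]
\end{proposition}

\begin{proof}
We omit $G$ and $v$. Put
\[\Lambda^*(n):=\{(q,y)\in R\times K^M:\ y\equiv qg\bmod\pi^nR^M\}.\]
Call $(q,y)$ {\it proper} if $\pi\nmid q$ at a nonreal place, and if $q\ne0$ and all $|y_m|\le|q|$ at a real place. Then $L(n)$ is the least height of a proper vector in $\Lambda^*(n)$.

The lattice $\Lambda^*(n)$ consists of all $(q,y)\in K^N$ whose pairing $u\cdot y-\theta q$ with every $(\theta,u)\in\Lambda(n)$ lies in $\pi^nR$. Applying Cramer's rule to a basis of $\Lambda(n)$ with heights $P_j(n)+O(1)$ gives a basis $w_1,\dots,w_N$ of $\Lambda^*(n)$ with
\[\hgt w_j\le n-P_j(n)+O(1).\]
We prove two inequalities for each limit.

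\medskip\noindent
a) {\it Lower bound for $I$.} A nonzero vector of $\Lambda^*(n)$ has nonzero pairing with one of any $N$ independent vectors of $\Lambda(n)$. This pairing has height at least $n$. So the first minimum of $\Lambda^*(n)$ is $n-P_N(n)+O(1)$, and $L(n)$ is at least this large.

\medskip\noindent
b) {\it Upper bound for $I$.} Let $n$ be large, $w_N=(q,y)$, and $H:=\hgt w_N$. By (\ref{sum}), $H\le Mn/N+O(1)$, so $H+1<n$ and $q\ne0$. At a nonreal place let $\pi^k$ be the largest power of $\pi$ dividing $w_N$, and consider $w_N/\pi^k$. At a real place let $k:=\lceil H-\hgt q\rceil$, and consider $(q,y/\pi^k)$. In both cases $0\le k\le H+1$, and the vector is a proper element of $\Lambda^*(n-k)$ of height at most $H+1-k$. Hence
\[\frac{L(n-k)}{n-k}\le\frac{H+1}n\le1-\frac{P_N(n)}n+o(1),\]
and $n-k\to\infty$ with $n$.

\medskip\noindent
c) {\it Upper bound for $S$.} At a nonreal place $(1,g)\in\Lambda^*(n)$, so some $w_j$ is proper. At a real place let $B$ be the largest absolute value of an entry of the $w_j$. Some lattice vector differs from $(NB,0,\dots,0)$ by at most $NB/2$ in each entry, and this vector is proper. In both cases $L(n)\le n-P_1(n)+O(1)$.

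\medskip\noindent
d) {\it Lower bound for $S$.} Let $(\theta,u)\in\Lambda(n)$ be nonzero of height $H:=P_1(n)\le n/N$. We find a number $d\ge n-H$ and a time $n'\le d+H+O(1)$ with $L(n')\ge d-O(1)$. This suffices, since then $n'\to\infty$ with $n$ and $L(n')/n'\ge1-H/n-o(1)$.

At a nonreal place $\eta:=u\cdot G(\pi)-\theta$ is nonzero by independence. Let $\pi^{n'-1}$ divide it exactly, so $n'-1\ge n$. For proper $(q,y)\in\Lambda^*(n')$ we have $u\cdot y-\theta q\equiv q\eta\bmod\pi^{n'}$. The left side is thus a nonzero multiple of $\pi^{n'-1}$, and we may take $d:=n'-1-H$.

At a real place $\eta:=\theta/\pi^n=u_0+u\cdot G(1/\pi)$, with $u_0\in\Z$, is nonzero by independence. Put $d:=-\hgt\eta$, and let $n'$ be minimal with $M\pi^{H-n'}\le|\eta|/2$. If $r/q$ approximates $G(1/\pi)$ within $\pi^{-n'}$, then the integer $qu_0+u\cdot r$ has absolute value between $q|\eta|/2$ and $3q|\eta|/2$. It is nonzero, so $\hgt q\ge d-O(1)$.
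\end{proof}

Part $(i)$ of the next theorem is \cite[Thm.~6]{VC} at the places $\F_p$. At the real places it is a form of Khintchine's transference principle.

\begin{theorem}\label{necessary}
Let $a$ be a binary multisequence.

$(i)$ If $a$ is independent at $v$, then $(I_v,S_v)$ satisfies $(\ref{triangle})$.

$(ii)$ If $a$ is independent at $\F_p$, then it is independent at $\Q$, and
\[I_{\F_p}\le I_\Q\le S_\Q\le S_{\F_p}.\]
\end{theorem}

\begin{proof}
$(i)$ Put $\alpha:=1-S_v$ and $\beta:=1-I_v$. By (\ref{sum}) we have $0\le P_1\le n/N$ and $MP_1+P_N\le n\le P_1+MP_N+O(1)$. Proposition~\ref{dictionary} gives
\begin{equation}\label{alphabeta}
0\le\alpha\le1/N\quad\text{and}\quad M\alpha+\beta\le1\le\alpha+M\beta,
\end{equation}
which is equivalent to (\ref{triangle}).

$(ii)$ A nonzero vector over $\Q[z]$ can be scaled to have coprime integer coefficients. It then reduces modulo $p$ to a nonzero vector of at most the same degree. Apply this to a linear relation, to a shortest vector of $\Lambda$, and to a shortest vector of $\Lambda^*$. We obtain independence at $\Q$, $P_1^{\F_p}\le P_1^\Q$, and, by a) above, $P_N^{\F_p}\ge P_N^\Q-O(1)$. Now use Proposition~\ref{dictionary}.
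\end{proof}

\section{Normalized Complexities II:\\ Binary Words with Prescribed Profiles}

\begin{definition}{\it Schedule}\\
A {\it schedule} of length $n$ is a sequence $i_1,\dots,i_n\in\{0,\dots,M\}$ whose {\it counters} $x_i(t):=|\{\tau\le t:i_\tau=i\}|$ satisfy
\[x_{i_{t+1}}(t)\le x_{i_t}(t),\qquad 1\le t<n .\]
Its {\it profile} $X(t)=(X_1(t),\dots,X_N(t))$ lists the counters in increasing order. A schedule that always advances a smallest counter is {\it perfect}.
\end{definition}

This is the rule of the Battery--Discharge--Model in \cite{VC}. The counters there are $n-\deg$ and the auxiliary degrees $w_m$, and a discharge hands over from the running counter to a smaller one.

We proceed in three steps. We realize a schedule with integer symbols, we spread these symbols far apart, and we trade them for zeros and ones. The first step is a version over $\Z$ of the construction in \cite[Sect.~3]{RW}. We use a new variable $Z$.

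\begin{lemma}\label{model}
For every schedule of length $n$ there is a $c\in\Z[Z]^M$ of degree below $n$ such that $P(c,t)=X(t)$ for $0\le t\le n$ over every field.
\end{lemma}

\begin{proof}
We may assume $i_1=0$. Define matrices $W_t$ over $\Z[Z]$, with rows and columns numbered $0,\dots,M$, starting from $W_1:=\mathrm{diag}(Z,1,\dots,1)$. To obtain $W_{t+1}$ from $W_t$, first add row $i_{t+1}$ to row $i_t$ if these rows are different, and then multiply row $i_{t+1}$ by $Z$. By induction:
\begin{itemize}
\item $\det W_t=Z^t$;
\item row $i$ has degree at most $x_i(t)$;
\item modulo $Z$, row $i_t$ is zero, and the other rows are the unit vectors of index $1,\dots,M$ in some order.
\end{itemize}
By the last property there is a $c\in\Z[[Z]]^M$ such that the column $(1,c)$ is annihilated by all rows of $W_n$ except row $i_n$. Replacing column $0$ of $W_n$ by $W_n(1,c)$ does not change the determinant. Hence the remaining entry of $W_n(1,c)$ is $Z^n$ times a unit.

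The matrix $ZW_tW_{t+1}^{-1}$ has entries in $\Z[Z]$. Descending induction therefore gives $W_t(1,c)\equiv0\bmod Z^t$ for all $t\le n$, and this persists when $c$ is truncated modulo $Z^n$. Over any field, the rows of $W_t$, with the sign of entry $0$ changed, are thus independent vectors of $\Lambda(c,t)$. So $P_j(c,t)\le X_j(t)$ for all $j$. Both sides sum to $t$, and equality follows.
\end{proof}

\begin{lemma}\label{spread}
Let $C\in\Z[z,Z]^M$, and let $d_1(t),\dots,d_N(t)$ be the minima of $C(\zeta,Z)$ as a series in $Z$ over the fraction field of $R$. Then, as $h\to\infty$,
\[P_j^v(C(z,z^h),th)=h\,d_j(t)+O_{C,t,v}(1).\]
\end{lemma}

\begin{proof}
Choose independent rows $u^{(j)}(Z)$ of length $N$ and degree $d_j=d_j(t)$ with
\[u^{(j)}(Z)\cdot(1,C(\zeta,Z))=Z^t\rho_j(Z).\]
After scaling, the polynomials $u^{(j)}$ and $\rho_j$ have coefficients in $R$. For large $h$ the rows remain independent at $Z=\zeta^h$.

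At a nonreal place, $u^{(j)}(\pi^h)$ with the sign of entry $0$ changed is a vector of $\Lambda(C(z,z^h),th)$. At a real place, $(u_0,u):=\pi^{hd_j}u^{(j)}(\pi^{-h})$ is an integer vector. It gives the lattice vector $(\theta,u)$ with
\[\theta=u_0\pi^{th}+u\cdot g=\pi^{hd_j}\rho_j(\pi^{-h}).\]
In both cases we have $N$ independent lattice vectors of heights at most $hd_j+O_{C,t,v}(1)$. Since $\sum_jd_j=t$, the matching lower bounds follow from (\ref{sum}).
\end{proof}

The third step rests on a simple device. Take two arithmetic progressions that meet only at $k$ in the range considered, and write a one at each of their points except $k$. The resulting binary word is a sum of two periodic words and $-2z^k$. By Lemma~\ref{perturb} it behaves like $-2z^k$, up to an error of the order of the periods. In particular, the term at $k$ is seen at every place except $\F_2$.

\begin{lemma}\label{binary}
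Let $C\in\Z[z,Z]^M$ have degree below $n$ in $Z$. For all large $h$ there is a $B\in\Z[z]^M$ with coefficients $0$ and $1$ such that at every place
\[P(B,t)=P(C(z,z^h),t)+O(h),\qquad0\le t\le nh .\]
The ones of $B$ lie at positions in $[h,nh)$, and there are $O_{C,n}(1)$ of them.
\end{lemma}

\begin{proof}
Choose an integer $\kappa\ge1$ that exceeds $\deg_zC$ and the absolute values of all coefficients of $C$, and let $h\ge\kappa$. For each $m$, the polynomial
\[C_m^-:=C_m(z,z^h)-\kappa(1+z+\dots+z^{\kappa-1})(1+z^h+\dots+z^{(n-1)h})\]
has degree below $nh$ and no positive coefficient. So $C_m^-=-\sum_iz^{k_i}$, with repetitions allowed and at most $J:=2\kappa^2n$ terms.

Put $L:=\lfloor h/(MJ)\rfloor$. We choose integers $\ell_i\in(L,2L]$, one after another, such that the sets
\[\Pi_i:=\{0\le t<nh:\ t\equiv k_i\bmod\ell_i,\ t\ne k_i\}\]
are pairwise disjoint. For large $h$, each has at most $r:=2nMJ+1$ elements. A value of $\ell_i$ is excluded only if it equals $|t-k_i|/j$ for some $t$ in an earlier set and some $1\le j\le r$. This excludes at most $Jr^2$ values, fewer than $L$ for large $h$.

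The polynomial $B'_m:=\sum_i\sum_{t\in\Pi_i}z^t$ is binary, has at most $Jr$ ones, and satisfies
\[B'_m\equiv C_m^-+\sum_i\frac{z^{k_i\bmod\ell_i}}{1-z^{\ell_i}}\bmod z^{nh}.\]
Delete its terms of degree below $h$ to get $B_m$. Let $D$ be the product of $1-z^h$ and of the factors $1-z^{\ell_i}$ from all $M$ coordinates. Then $\deg D\le3h$, $D(\zeta)\ne0$ at every place, and
\[DB\equiv D\,C(z,z^h)+C'\bmod z^{nh}\]
with $\deg C'\le4h$. The numbers $\|D\|$ and $\|C'_m\|$ are bounded independently of $h$. Apply Lemma~\ref{perturb} with $H=4h$.
\end{proof}

\begin{theorem}\label{words}
Let $V$ be a finite set of places containing $\Q$. For each $v\in V$ choose a schedule of length $n$, with profile $X^v$. Assume that the schedule at $\Q$ is perfect, or that all the schedules coincide. Then for all large $h$ there is a binary $B\in\Z[z]^M$ with
\[P^v(B,t)=h\,X^v(\lfloor t/h\rfloor)+O(h)\qquad\text{for all } v\in V,\ 0\le t\le nh .\]
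The ones of $B$ lie in $[h,nh)$, and their number is bounded independently of $h$.
\end{theorem}

\begin{proof}
We construct $C\in\Z[z,Z]^M$, of degree below $n$ in $Z$, such that $C(\zeta,Z)$ has minima $X^v(t)+O(1)$ for all $t\le n$ and $v\in V$. Lemmas~\ref{spread} and~\ref{binary} and (\ref{lip}) then give the theorem.

Let $c_v$ be given by Lemma~\ref{model}. If all schedules coincide, take $C:=c_\Q$. Otherwise put $V':=V\setminus\{\Q\}$, $f:=\prod_{v\in V'}f_v$, and
\[C:=y\,f\,c_\Q+\sum_{v\in V'}\frac f{f_v}\,c_v\]
with a nonzero integer $y$. At $v\in V'$, (\ref{separate}) shows that $C(\zeta,Z)$ is a nonzero constant multiple of $c_v$, so it has the same minima.

At $\Q$, the minima of $C$ over $\Q(z)$ are those of $\tilde C:=c_\Q+y^{-1}\sum_{v\in V'}c_v/f_v$. Let $kN\le n$. The inequality $P_1(\tilde C,kN)\ge k$ says that the map $u\mapsto u\cdot(1,\tilde C)\bmod Z^{kN}$ is injective on rows of degree below $k$. This is the nonvanishing of a determinant of order $kN$. The determinant is a polynomial in $y^{-1}$, and it is nonzero at $y^{-1}=0$ since the schedule at $\Q$ is perfect. Choose $y$ so that none of these finitely many determinants vanishes. By (\ref{sum}) and (\ref{lip}), all minima at time $t\le n$ are then $t/N+O(1)$, as required.
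\end{proof}

\section{Normalized Complexities III:\\ One Multisequence for All Places}

\begin{definition}{\it Pattern}\\
A map $Y:[0,\infty)\to\R^N$ is {\it flat at} $\tau$ if $Y(\tau)=(\tau/N,\dots,\tau/N)$, and {\it flat} if this holds for all $\tau$. A {\it pattern} is a continuous $Y$, flat near $0$ and on $[1,\infty)$, for which there are schedules of all lengths $n$ whose profiles $X^{(n)}$ satisfy
\[\max_{t\le n}|X^{(n)}(t)-nY(t/n)|=o(n).\]
\end{definition}

The components of a pattern are $1$--Lipschitz. If we prolong the schedules by always advancing a smallest counter, the approximation stays valid for $t\le Nn$.

Suppose that a pattern $Y_{v,s}$ is given for every place $v$ and every $s\ge1$, and that for each $s$
\begin{equation}\label{compatible}
Y_{\Q,s}\text{ is flat,}\quad\text{or}\quad Y_{v,s}=Y_{\Q,s}\text{ for all }v .
\end{equation}
We build a multisequence whose minima at $v$ run through $Y_{v,1},Y_{v,2},\dots$ on rapidly growing scales $T_1,T_2,\dots$.

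\medskip
{\it The Construction}: The series $G$ is a sum of blocks, fillers, and a background.

\medskip\noindent
{\it Blocks} produce the patterns. Enumerate the places, beginning with $\Q$, and let $V_s$ consist of the first $s$. Put $T_0:=0$. At stage $s$ choose $0<\delta_s\le1/s$ such that the $Y_{v,s}$, $v\in V_s$, are flat on $[0,\delta_s]$. Apply Theorem~\ref{words} to approximating schedules of length $Nn_s$; by (\ref{compatible}) they can be chosen to meet its hypothesis. Fix $n_s\ge\delta_s^{-3}$ large enough. Then for all large $h_s$, with $T_s:=n_sh_s$, we get a binary block $B_s$ with
\begin{equation}\label{block}
|P^v(B_s,n)-T_sY_{v,s}(n/T_s)|\le\delta_s^3T_s,\qquad v\in V_s,\ 0\le n\le NT_s .
\end{equation}
It has at most $\nu_s$ ones, where $\nu_s\ge1$ does not depend on $h_s$. Choose $h_s$ divisible by $2^{Ms}$ and so large that
\begin{equation}\label{growth}
h_s\ge2NT_{s-1}\quad\text{and}\quad T_s^{1/5}\ge2^{M(s+1)}n_s\nu_s .
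\end{equation}
In particular, $T_s^{4/5}\le h_s\le\delta_s^3T_s$. The block will be shifted by at most $T_s^{3/5}$. Its ones then lie in $[h_s,2NT_s)$, and these intervals are disjoint. We call $J_s:=[\delta_s^2T_s,T_s]$ the $s$--th {\it quiet interval}.

\medskip\noindent
{\it Fillers} keep the minima equal between the patterns. Put
\[A_k:=(z^{k^5},z^{2k^5},\dots,z^{Mk^5}),\qquad k\ge1 .\]
Over any field, all minima of $(Z,\dots,Z^M)$ at time $N$ equal $1$. This follows from (\ref{sum}), because no nonzero constant row annihilates $(1,Z,\dots,Z^M)$ modulo $Z^N$. By Lemma~\ref{spread},
\begin{equation}\label{filler}
P_1^v(A_k,Nk^5)=k^5+O_v(1).
\end{equation}
We {\it keep} $k$ if $[k^5,Nk^5]$ meets no quiet interval. Infinitely many $k$ are kept, since $\delta_s^2T_s/T_{s-1}\to\infty$. A kept filler will be shifted by at most $k^3$. Its ones then lie outside the quiet intervals, and in each coordinate they differ from those of all other fillers.

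\medskip\noindent
The {\it background} makes the multisequence normal. Call a position {\it reserved} if a block or a kept filler can put a one there under some allowed shift. Also reserve each position in $J_s$ that is congruent modulo $h_s$ to one that block $s$ can reach. On $[T_{s-1},T_s)$, let the coefficient vectors of $U$ repeat a de Bruijn cycle of order $s$ over $\{0,1\}^M$, except that they are zero at reserved positions. The cycle has length $2^{Ms}$, so $U$ has period $h_s$ on $[\delta_s^2T_s,T_s)$.

\begin{algorithm}\label{stack}
{\tt stack}\\
{\tt INPUT} patterns $Y_{v,s}$ satisfying (\ref{compatible})\\
choose $T_s,B_s$ for all $s$, and $U$, as above\\
$G:=U$\qquad // all draws below are uniform and independent\\
{\tt FOR} $s:=1,2,\dots$\\
\hspace*{6mm}draw an integer $e\in[0,T_s^{3/5}]$;\quad $G:=G+z^eB_s$\\
{\tt ENDFOR}\\
{\tt FOR} every kept $k$\\
\hspace*{6mm}draw an integer $e\in[0,k^3]$;\quad $G:=G+z^eA_k$\\
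{\tt ENDFOR}\\
{\tt OUTPUT} $G$, with every coefficient $2$ replaced by $1$
\end{algorithm}

\begin{theorem}\label{patterns}
With probability one, Algorithm {\tt stack} yields a normal binary multisequence that is independent at every place $v$ and satisfies, for each $v$,
\[P^v(G,n)=T_sY_{v,s}(n/T_s)+o(n),\qquad T_{s-1}<n\le T_s,\quad n\to\infty .\]
There are $2^{\aleph_0}$ multisequences with these properties.
\end{theorem}

\begin{proof}
a) {\it Collisions.} Before the last line, all coefficients are $0$, $1$, or $2$, and a $2$ arises only where a block meets a filler. The fillers have $O(T_s^{1/5})$ ones below $2NT_s$. So block $s$ meets one of them with probability $O(\nu_sT_s^{-2/5})$, which is summable by (\ref{growth}). By the Borel--Cantelli lemma, the last line almost surely changes only finitely many coefficients. By Lemma~\ref{perturb} this changes the minima by a bounded amount. We therefore estimate the minima of $G$ before the last line.

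\medskip\noindent
b) {\it Normality.} The fillers reserve $O(n^{4/5})$ positions below $n$. Stage $s$ reserves finitely many positions. They are at least $h_s$ and lie in at most $\nu_s(T_s^{3/5}+1)=O(2^{-s}h_s)$ residue classes modulo $h_s$, so $O(2^{-s}n)$ of them lie below $n$. Hence the reserved positions have density zero.

Outside them the output agrees with the repeated de Bruijn cycles. In those, a fixed word of length $r$ occurs $2^{-Mr}n+O(2^{Ms}+T_r)$ times before $n\in[T_{s-1},T_s)$. Since $2^{Ms}\le T_{s-1}^{1/5}$, the output is normal.

\medskip
There are countably many places, so we now fix $v$ and take $s$ large enough that $v\in V_s$.

\medskip\noindent
c) {\it The times $\delta_sT_s\le n\le T_s$.} Let $e$ be the shift of $B_s$. On $J_s$, the series $G-z^eB_s$ agrees with $U$. Hence
\[(1-z^{h_s})G\equiv(1-z^{h_s})z^eB_s+C\bmod z^n\]
with $\deg C$ and $\|C_m\|$ both $O(\delta_s^2T_s)$. Lemma~\ref{perturb} and (\ref{block}) give the claim with error $O(\delta_s^2T_s)=O(\delta_sn)$.

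\medskip\noindent
d) {\it The times in $\Omega:=\bigcup_s[T_{s-1},\delta_sT_s]$.} Here the patterns are flat. By (\ref{sum}) it suffices to show $P_1(G,n)\ge n/N-o(n)$. The endpoints of each interval of $\Omega$ have ratio at least $2N$. By (\ref{lip}) we may therefore restrict to the times $n=Nk^5\in\Omega$ with $k$ large.

If $k$ is kept, condition on all shifts except that of $A_k$. Apply Lemma~\ref{shift} with $A=A_k$, $E=k^3$, and parameter $k$. By (\ref{filler}), $P_1(G,n)\ge k^5-O_v(k^4)$, except with probability at most $k^{-2}$.

If $k$ is not kept, then $\delta_s^2T_s\le n\le NT_s$ for some $s$. Condition on all shifts except that of $B_s$. Apply Lemma~\ref{shift} with $A=B_s$, $E=\lfloor T_s^{3/5}\rfloor$, and parameter $\lfloor T_s^{1/5}\rfloor$. As $n\in\Omega$, the pattern $Y_{v,s}$ is flat at $n/T_s$. By (\ref{block}),
\[P_1(G,n)\ge\frac nN-\delta_s^3T_s-O(T_s^{4/5})\ge\frac nN-O(\delta_sn),\]
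except with probability at most $T_s^{-2/5}$. At most $T_s^{1/5}$ values of $k$ belong to a given $s$.

Both $\sum k^{-2}$ and $\sum T_s^{-1/5}$ converge, so almost surely there are only finitely many exceptions.

\medskip\noindent
e) {\it Independence and cardinality.} A linear relation at $v$ would keep $P_1(G,n)$ bounded, whereas $P_1(G,T_s)\sim T_s/N$. When all other shifts are fixed, distinct shifts of a kept $A_k$ give distinct series $G$. So no single $G$ has probability above $k^{-3}$, for any kept $k$, and the law of $G$ has no atoms. Every set of probability one thus has $2^{\aleph_0}$ elements. On series with finitely many coefficients $2$, the last line is countable--to--one.
\end{proof}

It remains to choose the patterns. We prescribe all the limits
\[\phi_j^v:=\liminf_{n\to\infty}\frac{P_1^v(G,n)+\dots+P_j^v(G,n)}n,\qquad1\le j\le M .\]

\begin{definition}{\it Admissible Tuple}\\
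A tuple $(\varphi_1,\dots,\varphi_M)$ is {\it admissible} if $0\le\varphi_j\le j/N$ for all $j$, and both $\varphi_j/j$ and $(1-\varphi_j)/(N-j)$ are nondecreasing in $j$.
\end{definition}

\begin{theorem}\label{tuples}
For every place $v$ choose an admissible tuple $\varphi^v$, such that $\varphi_j^v\le\varphi_j^\Q$ for all $j$. Then $2^{\aleph_0}$ normal binary multisequences are independent at every place and have $\phi_j^v=\varphi_j^v$ for all $v$ and $j$.
\end{theorem}

\begin{proof}
We use patterns with two groups of counters, as in \cite[Sect.~3.2]{Mar}. For $1\le j\le M$ and $0<\varphi\le j/N$, put $\sigma:=(N-j)/(N(1-\varphi))\le1$. Define $Y[j,\varphi]$ on $[0,1]$ in three phases, the time being the sum of the components:
\begin{enumerate}
\item all $N$ components rise together from $0$ to $\sigma\varphi/j$;
\item the upper $N-j$ rise together to $1/N$, which they reach at time $\sigma$;
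\item the lower $j$ rise together to $1/N$.
\end{enumerate}
This is a pattern. Indeed, round the levels after scaling by $n$, and always advance a smallest counter of the rising group. This obeys the rule for schedules, also at the changes of phase.

The share $\psi(\tau):=(Y_1+\dots+Y_j)(\tau)/\tau$ of the lower group has minimum $\varphi$, taken at $\tau=\sigma$. The share of the lowest $i$ components is
\[\frac ij\,\psi\quad\text{for } i\le j,\qquad 1-\frac{N-i}{N-j}(1-\psi)\quad\text{for } i\ge j .\]
Both expressions increase with $\psi$. So if $(\varphi_1,\dots,\varphi_M)$ is admissible and $\varphi\ge\varphi_j$, the share of the lowest $i$ components is always at least $\varphi_i$.

For $1\le j\le M$ put $Y^j_{v,s}:=Y[j,\max(\varphi_j^v,1/(Ns))]$. If $s\equiv j\bmod2M$, let $Y_{\Q,s}$ be flat and $Y_{v,s}:=Y^j_{v,s}$ for $v\ne\Q$. If $s\equiv M+j\bmod2M$, let $Y_{v,s}:=Y^j_{\Q,s}$ for all $v$. Then (\ref{compatible}) holds, and we apply Theorem~\ref{patterns}.

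In every pattern used at $v$, the share of the lowest $i$ components is at least $\varphi_i^v$. Hence $\phi_i^v\ge\varphi_i^v$. The times $\lceil\sigma T_s\rceil$ of the stages with $Y_{v,s}=Y^j_{v,s}$ show that $\phi_j^v\le\varphi_j^v$.
\end{proof}

\begin{theorem}\label{main}
$(i)$ For every place $v\ne\Q$ choose a pair $(I_v,S_v)$ satisfying $(\ref{triangle})$. Then $2^{\aleph_0}$ normal binary multisequences are independent at every place and have all these limits.

$(ii)$ In addition, one may prescribe any pair $(I_\Q,S_\Q)$ that satisfies $(\ref{triangle})$ and $[I_\Q,S_\Q]\subset[I_v,S_v]$ for all $v$.

$(iii)$ A family of pairs, indexed by the prime fields, belongs to a binary multisequence that is independent over all prime fields if and only if each pair satisfies $(\ref{triangle})$ and $[I_\Q,S_\Q]\subset[I_{\F_p},S_{\F_p}]$ for all $p$.
\end{theorem}

\begin{proof}
We begin with $(ii)$. To a pair $(I,S)$ attach the arithmetic progression $\varphi_1,\dots,\varphi_M$ from $\varphi_1=1-S$ to $\varphi_M=I$. For $M=1$ the two values agree by (\ref{triangle}), and the tuple is admissible. For $M\ge2$, the sequence $0,\varphi_1,\dots,\varphi_M,1$ has increments $\alpha,\mu,\dots,\mu,\beta$, where $\alpha=1-S$, $\beta=1-I$, and $\alpha+(M-1)\mu+\beta=1$. By (\ref{alphabeta}), $0\le\alpha\le\mu\le\beta$. So the sequence is convex, and the tuple is admissible.

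The inclusions of intervals give $\varphi_j^v\le\varphi_j^\Q$, so Theorem~\ref{tuples} applies. By Proposition~\ref{dictionary} and (\ref{sum}), the multisequences obtained have $S_v=1-\phi_1^v$ and $I_v=\phi_M^v$, as required.

Every pair in (\ref{triangle}) has $I\le M/N\le S$. Hence $(i)$ is the case $I_\Q=S_\Q=M/N$ of $(ii)$. In $(iii)$, necessity is Theorem~\ref{necessary}. For sufficiency, assign the pair $(I_\Q,S_\Q)$ to all places $\Z_p$ and $\R_b$ and use $(ii)$.
\end{proof}

For example, with $M=1$, some normal binary sequence has $\liminf L_{\Z_2}(n)/n=0$, while all its other complexities are $n/2+o(n)$. Another has $\liminf L_{\F_p}(n)/n=1/p$ for every prime $p$.

\section{Exponents, Bases, Cantor Sets}

Let $\xi\in\R^M$, with $1,\xi_1,\dots,\xi_M$ linearly independent over $\Q$. For $0\le d<M$, Laurent's exponent $\omega_d(\xi)$ is the supremum of all $\omega$ such that infinitely many rational affine subspaces $E$ of dimension $d$ satisfy $\mathrm{dist}(\xi,E)\le H(E)^{-1-\omega}$. Here $H(E)$ is the usual multiplicative height. Thus $\omega_0$ is the exponent of simultaneous approximation, and $\omega_{M-1}$ is the exponent of the linear form.

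\medskip
{\it Spectrum}: Laurent \cite{Lau} proved that $\omega_0\ge1/M$ and
\begin{equation}\label{laurent}
\frac{d\,\omega_d}{\omega_d+d+1}\le\omega_{d-1}\le\frac{(M-d)\omega_d-1}{M-d+1},\qquad1\le d<M,
\end{equation}
where the left side is $d$ if $\omega_d=\infty$. Roy \cite{Roy} proved that every such tuple occurs in $\R^M$.

\medskip
{\it Missing digits}: For $M=1$, Bugeaud \cite{Bug} found every exponent in the middle third Cantor set. For products of missing digit sets, Schleischitz \cite[Thm.~2.4 and Sect.~3.1]{Sch} indicates how to prescribe a large $\omega_0$ together with uniform approximation properties, and names $\omega_0>1$ as the apparent limit of that method.

\begin{theorem}\label{cantor} $($Cantor Sets$)$

For every base $b\ge2$ choose a tuple $(\omega_0^b,\dots,\omega_{M-1}^b)\in[0,\infty]^M$ satisfying $\omega_0^b\ge1/M$ and $(\ref{laurent})$. Then $2^{\aleph_0}$ binary multisequences $a$ have the following property. For every $b$ and all digits $d_m(0)\ne d_m(1)$ in $\{0,\dots,b-1\}$, the numbers
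\[\xi_m=\sum_{t\ge0}d_m(a_{m,t})\,b^{-t-1},\qquad1\le m\le M,\]
are linearly independent over $\Q$ together with $1$, and $\omega_d(\xi)=\omega_d^b$ for all $d$.

In particular, every tuple in Laurent's spectrum occurs in the $M$--th power of the middle third Cantor set.
\end{theorem}

\begin{proof}
An invertible rational affine map preserves linear independence and the exponents. So it suffices to treat $\xi=G(1/b)$.

Let $\ell_j(q)$ be the logarithm of the $j$--th minimum, with respect to $\Z^N$, of the body $\{x\in\R^N:|x|\le1,\ |x\cdot(1,\xi)|\le e^{-q}\}$. By \cite[Prop.~3.1]{Roy}, which goes back to \cite{SS},
\[\liminf_{q\to\infty}\frac{\ell_1(q)+\dots+\ell_j(q)}q=\frac1{1+\omega_{M-j}(\xi)},\qquad1\le j\le M .\]
The $\ell_j$ are $1$--Lipschitz, and at $\R_b$ we have $P_j(G,n)=\ell_j(n\log b)/\log b+O_\xi(1)$. So the left side is $\phi_j^{\R_b}$.

Put $\varphi_j:=1/(1+\omega^b_{M-j})$. With $j=M-d$, the two inequalities (\ref{laurent}) become
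\[\frac{1-\varphi_j}{N-j}\le\frac{1-\varphi_{j+1}}{N-j-1}\quad\text{and}\quad\frac{\varphi_j}j\le\frac{\varphi_{j+1}}{j+1},\]
and $\omega^b_0\ge1/M$ becomes $\varphi_M\le M/N$. The tuple is therefore admissible. Apply Theorem~\ref{tuples} with these tuples at the real places and $\varphi_j=j/N$ at all others.
\end{proof}

\section*{Conclusion}

The region of Vielhaber and Canales Chac\'on can be filled with the symbols $0$ and $1$ alone, and a single normal multisequence can sit at freely chosen points of it for all $\F_p$, $\Z_p$, and $\R_b$. For independent series, the limits of one of these complexities therefore say nothing about those of another. Among the prime fields, the only further relation is that $[I_\Q,S_\Q]$ lies in every $[I_{\F_p},S_{\F_p}]$.

We have not treated linearly dependent series, and we do not know whether the inclusion for $\Q$ is necessary at the places $\Z_p$ and $\R_b$. The construction also needs long flat stretches between its patterns, so it leaves open whether every infinite schedule is followed, up to $o(n)$, by a binary multisequence at a given place.

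\begin{thebibliography}{99}

\bibitem{Bug} Y.~Bugeaud, Diophantine approximation and Cantor sets, {\it Math.\ Ann.} 341 (2008), 677--684.

\bibitem{Cas} J.~W.~S.~Cassels, {\it An Introduction to the Geometry of Numbers}, Springer, 1959, Chapters V and VIII.

\bibitem{CCOW} Z.~Chen, Z.~Chen, J.~Obrovsky, A.~Winterhof, Maximum-order complexity and $2$-adic complexity, {\it IEEE Trans.\ Inform.\ Theory} 70 (2024), 6060--6067.

\bibitem{DJIG} Z.~Dai, S.~Jiang, K.~Imamura, G.~Gong, Asymptotic behavior of normalized linear complexity of ultimately nonperiodic binary sequences, {\it IEEE Trans.\ Inform.\ Theory} 50 (2004), 2911--2915.

\bibitem{Kla} A.~Klapper, The asymptotic behavior of $N$-adic complexity, {\it Adv.\ Math.\ Commun.} 1 (2007), 307--319.

\bibitem{Lau} M.~Laurent, On transfer inequalities in Diophantine approximation, in: {\it Analytic Number Theory}, Cambridge Univ.\ Press, 2009, 306--314.

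\bibitem{Mah} K.~Mahler, An analogue to Minkowski's geometry of numbers in a field of series, {\it Ann.\ of Math.} 42 (1941), 488--522.

\bibitem{Mar} A.~Marnat, Hausdorff and packing dimension of Diophantine sets, arXiv:1904.08416.

\bibitem{Roy} D.~Roy, Spectrum of the exponents of best rational approximation, {\it Math.\ Z.} 283 (2016), 143--155.

\bibitem{RW} D.~Roy, M.~Waldschmidt, Parametric geometry of numbers in function fields, {\it Mathematika} 63 (2017), 1114--1135.

\bibitem{Sch} J.~Schleischitz, Exact uniform approximation and Dirichlet spectrum in dimension at least two, arXiv:2202.04951.

\bibitem{SS} W.~M.~Schmidt, L.~Summerer, Parametric geometry of numbers and applications, {\it Acta Arith.} 140 (2009), 67--91.

\bibitem{VC} M.~Vielhaber, M.~del P.~Canales Chac\'on, The asymptotic normalized linear complexity of multisequences, arXiv:0705.4138.

\bibitem{VCJ} M.~Vielhaber, M.~del P.~Canales Chac\'on, S.~Jara Ceballos, Rational complexity of binary sequences, F$\Q$SRs, and pseudo-ultrametric continued fractions in $\R$, {\it Cryptogr.\ Commun.} 14 (2022), 433--457.

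\bibitem{Win} A.~Winterhof, Pseudorandomness of algebraic binary sequences, arXiv:2612.30385.

\bibitem{XQL} H.~Xiong, L.~Qu, C.~Li, A new method to compute the $2$-adic complexity of binary sequences, arXiv:1309.1625.

\end{thebibliography}

\end{document}
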